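# Buying Back the Horizon: A Square-Root Law for Global Hints to Local Selectors on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A local selector decides each node's share of a solution from a bounded neighborhood. Solvers built on such selectors often let some global information through, for instance by keeping the best of many samples. We ask what that information is worth. In our model an oracle sees a random $d$-regular graph on $n$ nodes, picks one of $e^{\varepsilon n}$ node labelings fixed in advance, and picks the local rule that reads it. The horizon and the finite label alphabet are arbitrary but do not grow with $n$.

We prove two laws whose constants are independent of the horizon. For every bounded local objective, the hint gains at most $O(\sqrt\varepsilon)$ per node over unhinted selectors of about twice the horizon. For vertex cover at large degree we find the exact exchange rate. The best local selectors leave about $n\ln d/d$ nodes out of the cover, and the optimum leaves out twice as many. For fixed $0<\beta<1$, the least rate that leaves out $(1+\beta)n\ln d/d$ nodes is
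$$\varepsilon=\Big(\frac{\beta^2}{2}+o(1)\Big)\frac{(\ln d)^2}{d},$$
as $n\to\infty$ and then $d\to\infty$. The best of $e^{\varepsilon n}$ runs of one local sampler attains this rate.

## 1 Introduction

A message-passing graph neural network (GNN) of depth $k$ cannot see past $k$ hops. Loevenich et al. (2026) study covering under this hard information horizon and show that width cannot make up for a missing hop. A complete solver, however, seldom respects the horizon exactly. It may draw many solutions and keep the cheapest, or tune its weights on the instance at hand. Each such step passes information about the whole graph to the nodes. We ask how much of it is needed to improve the solution.

Random regular graphs are the natural test case, because no fixed horizon suffices on them. Say that a vertex cover *spares* the nodes outside it. At large degree $d$, the optimum spares about $2n\ln d/d$ nodes (Frieze and Łuczak 1992), while local selectors of any fixed horizon spare at most about half as many (Rahman and Virág 2017).

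Concentration of measure does not settle the question. One random label affects about $d^k$ decisions, so bounded differences limits the gain from $e^{\varepsilon n}$ samples only to order $d^k\sqrt\varepsilon$ per node. This leaves open that a deep network could amplify an arbitrarily small rate of global information into a near-optimal cover.

We make three contributions. First, we rule out such amplification for every bounded local objective on random regular graphs, at every fixed horizon and label alphabet (Theorem 1). Second, for vertex cover at large degree we give a lower bound on the rate needed to close a fraction $\beta$ of the gap between local and optimal (Theorem 2). Third, we construct a sampler that meets this bound, including its leading constant (Theorem 3). In that regime, the best network run $N$ times spares about $\sqrt{2n\ln N/d}$ more nodes than the best network run once.

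## 2 Hinted Selection under a Hard Information Horizon

Fix $d\ge3$ and write $\ell=\ln d$. Let $G$ be a uniformly random simple $d$-regular graph on $[n]$. Every node numbers its edges by ports $1,\dots,d$ in a uniformly random order. The *density* of a node set is its size divided by $n$. The notation $o(1)$ and the phrase "with high probability" (whp) refer to $n\to\infty$, while $o_d(1)$ refers to $d\to\infty$. Logarithms are natural.

Given a node labeling $W$, the *depth-0 view* of $v$ is $W(v)$. Its depth-$(r+1)$ view consists of its depth-$r$ view and, for each port, the port number and depth-$r$ view at the other end. A *rule of horizon $k$* maps depth-$k$ views to a finite set of decisions. Every $k$-layer message-passing GNN with ports is such a rule, at any width (Sato, Yamada, and Kashima 2019). An *unhinted selector* applies a measurable rule to independent, identically distributed labels, which may be real-valued.

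A *hinted selector of rate $\varepsilon$* has a horizon $k$ and a finite alphabet $\Sigma$, both independent of $n$. For each $n$ it has a *codebook* of at most $e^{\varepsilon n}$ labelings $[n]\to\Sigma$. The codebook may be random but is independent of $G$. An oracle with unlimited computing power sees $G$ and chooses a codeword and a rule of horizon $k$. Every node then applies that rule to its view of that codeword.

The model covers three ways of using global information.

- **Best-of-$N$ sampling.** The codewords are the $N$ noise vectors, so $\varepsilon=(\ln N)/n$.
- **Global encoders and advice.** A message of $\varepsilon n$ nats is broadcast. Each node derives its label from the message, its identity and its own random bits.
- **Training on the instance.** The oracle chooses the rule, so any tuning of shared weights is allowed at no charge.

A *local objective of radius $r$* is a function $\phi$, with values in $[0,1]$, of a node's depth-$r$ view of the decisions. The *cost* of a solution is the average of $\phi$ over the nodes. For vertex cover, charge a node $1$ if it is selected or lies on an uncovered edge. Selecting all charged nodes then gives a cover whose density is the cost. Dominating set and maximum cut also have local objectives.

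Let $\mathrm{val}_k$ be the infimum of $\mathbb E\phi$ over unhinted selectors of horizon $k$ on the infinite $d$-regular tree with random ports. Since $G$ is locally a tree, this is also their limiting cost on $G$. Let $b_r$ be the size of a radius-$r$ ball in that tree.

## 3 What a $k$-Hop GNN Can Gain from a Global Hint

This section states the results and the ideas behind them. Complete proofs are in the supplement.

**Theorem 1 (Square-root bound).** *Fix $d\ge3$, a local objective of radius $r$, and a hinted selector of rate $\varepsilon$ and horizon $k$. Whp, every choice of codeword and rule has*
$$\mathrm{cost}\ \ge\ \mathrm{val}_{2k+1}-b_r\sqrt{8\varepsilon}-o(1).$$

*Proof idea.* Compare the messages that a random node receives with those of $d$ independent artificial neighbors, each imitating a random edge of $G$. A counting argument bounds the relative entropy between these two experiments by $\varepsilon+o(1)$, for all rounds together. On the tree, a small fraction of nodes can therefore abandon the rule and send whatever keeps each edge's messages exactly in the right distribution. The remaining nodes see no change in distribution, so errors do not spread. $\square$

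**Theorem 2 (Price of beating local selection).** *Fix $0<\beta<1$ and $\eta>0$, and let $d\ge d_0(\beta,\eta)$. Consider a hinted selector of any horizon and alphabet, with rate*
$$\varepsilon\le\Big(\frac{\beta^2}{2}-\eta\Big)\frac{\ell^2}{d}.$$
*Whp, no choice of codeword and rule gives a vertex cover that spares at least $(1+\beta)n\ell/d$ nodes.*

*Proof idea.* Let the views grow gradually. Stop when a density $\ell/d$ of the spared nodes can tell that they have a fair chance of being spared. Very few nodes avoid being adjacent to these, so the other spared nodes, of density at least about $\beta\ell/d$, are now nearly determined. Yet they have not arranged to avoid one another. That they span no edge is a coincidence costing $\frac d2(\beta\ell/d)^2$ nats per node, and the hint must pay for it. $\square$

**Remark.** The threshold $d_0$ does not depend on the horizon, the alphabet or the network. The case $\varepsilon=0$ recovers the half-optimality theorem of Rahman and Virág (2017), by a proof that uses only one solution and no overlaps.

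**Theorem 3 (Constructive guarantee).** *Fix $0<\beta<1$ and $\eta>0$, let $d\ge d_1(\beta,\eta)$, and put $\varepsilon=(\beta^2/2+\eta)\ell^2/d$. There is an unhinted selector with finitely many label values that always outputs a vertex cover and has the following property. Whp, one of $\lfloor e^{\varepsilon n}\rfloor$ independent runs spares at least $(1+\beta)n\ell/d$ nodes.*

The labels of these runs form a codebook, so Theorems 2 and 3 match. As $\beta\to1$, the rate tends to $\ell^2/(2d)$. This is a quarter of the rate needed to write down an arbitrary set of density $2\ell/d$.

**Corollary 4 (Real-valued noise).** *Theorems 1 and 2 also hold for the best of $\lfloor e^{\varepsilon n}\rfloor$ independent runs of any fixed unhinted selector.*

## 4 A Sampler that Meets the Bound

The sampler of Theorem 3 grows the spared set in stages. A node is *free* if neither it nor any neighbor is in the set. In each stage some nodes volunteer, and every volunteer that was free at the start of the stage joins. At the end, both endpoints of any edge inside the set are removed. The complement is then a vertex cover on every run.

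There are $M=d^3$ *opening stages*. Each node takes part with probability $\lambda=d^{-\beta}$, and a participant draws one opening stage uniformly. Each node also draws a veto bit, equal to $1$ with probability $\gamma=2/d^2$. A participant volunteers in its stage unless it is vetoed. These stages imitate the random greedy algorithm and spare a density of about $(1-\beta)\ell/d$.

The free nodes now induce a random graph of degree about $d^\beta$. It contains an independent set of about $2\beta n\ell/d$ nodes. The $L=\lceil\ell\rceil$ *closing stages* try to guess this set in $L$ equal parts. In closing stage $i$, each node volunteers independently with a probability $p_i$ specified in Section C.

Each correct guess shrinks the free set and makes the next guess cheaper. The cost per guessed node falls linearly from $\beta\ell$ to nearly zero over the first half of the set, and stays near zero over the second half. The total is about $\beta^2\ell^2/(2d)$ nats per node of $G$.

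## 5 Related Work

Gamarnik and Sudan (2017) proved that local algorithms miss the largest independent sets of random regular graphs of large degree. Rahman and Virág (2017) obtained the sharp factor of two, and Wein (2022) extended it to low-degree polynomials on sparse Erdős–Rényi graphs. These proofs exclude patterns of overlap among several solutions. They locate the threshold, whereas Theorems 2 and 3 determine the exponential cost of passing it. Gamarnik, Kızıldağ, and Warnke (2025) prove hardness for online algorithms by stopping them when their set reaches a critical size. Our stopping rule is similar in spirit, but it tracks what nodes know, since a general rule makes no intermediate commitments.

Gamarnik (2023) applied the local barrier to GNNs of constant depth. Our theorems also allow the weights to depend on the instance and allow selection among exponentially many samples. They do not limit methods that freely optimize a real embedding at every node, such as that of Schuetz, Brubaker, and Katzgraber (2022). Those embeddings can hold an entire solution.

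Other forms of global help have been studied for local algorithms. Csóka (2012) shows that knowing the graph's local statistics does not improve randomized local approximation. Balliu et al. (2024) show that arbitrarily sparse advice solves every locally checkable labeling problem on graphs of subexponential growth. Theorem 2 shows that random regular graphs behave differently for selectors with bounded labels.

Several of our tools are known. Lemma 1 is the first-moment entropy bound behind the typical processes of Backhausz and Szegedy (2018) and the large deviation principle of Bordenave and Caputo (2015). Lemma 3 is a form of the monotonicity under splitting that underlies Bowen's (2010) $f$-invariant. Section D uses the rectangle property of communication protocols. Running greedy and then solving the remainder optimally appears in Feige et al. (2020). Describing an independent set within a shrinking pool goes back to Kleitman and Winston (1982). What we add is the simulation behind Theorem 1, the stopping argument behind Theorem 2, and the resulting exact rate.

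## 6 Conclusion

On random regular graphs, no fixed depth turns a small rate of global information into a large gain. The gain is $O(\sqrt\varepsilon)$ for every bounded local objective. For vertex cover at large degree and rates of order $\ell^2/d$, it is asymptotically $\sqrt{2\varepsilon/d}$ until the optimum is reached. Two questions remain open here: whether the same law holds for horizons of order $\log n$, and what the exact rate is at small degree. The results make no claim about the geometric networks on which relay selection is usually evaluated.

---

# Supplement

We generate $G$ by pairing its $dn$ half-edges uniformly at random. For fixed $d$ the result is simple with probability bounded away from zero. Statements that hold whp for the pairing therefore hold whp for $G$.

Once $G$ and a labeling $h$ are given, entropies refer to a uniformly random half-edge $(v,i)$ with opposite end $(v',i')$. We write $h$ for $h(v)$ and $\hat h$ for $(h(v),i)$. A prime marks the same quantity at the opposite end. Primed and unprimed variables are exchangeable, and $i$ is independent of $v$. If $W(v)$ is a function of $h(v)$, the *deficit* of $h$ over $W$ is
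$$\Lambda_W(h)=\frac d2\,I(\hat h;\hat h')-H(h\mid W).$$

We use two elementary bounds. A bit with mean $z$ has entropy at most $z\ln(e/z)$. Also,
$$\mathrm{KL}(p\,\|\,q)=\mathbb E_q\,\psi(p/q),\qquad \psi(z)=z\ln z-z+1\ \ge\ \tfrac12(1-z)_+^2. \tag{1}$$

## A The three entropy lemmas

**Lemma 1 (counting).** *Fix a finite set $\Gamma$. Let $\mathcal W$ be a family of at most $e^{\varepsilon n+o(n)}$ labelings over a fixed finite alphabet, independent of $G$. Whp, $\Lambda_W(h)\le\varepsilon+o(1)$ simultaneously for all $W\in\mathcal W$ and all $h:[n]\to\Gamma$ that determine $W$.*

*Proof.* Fix $W$, an empirical law for $(W,h)$, and an empirical law for $(\hat h,\hat h')$. At most $e^{nH(h\mid W)}$ labelings $h$ have the first law.

Fix one of them and color each half-edge by $\hat h$. There are at most $e^{dnH(\hat h'\mid\hat h)}$ ways to prescribe the color of every half-edge's partner in accordance with the second law. Suppose $N_{ab}=N_{ba}$ half-edges of color $a$ are prescribed color $b$. By Stirling's formula, the pairing complies with probability
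$$\frac{\prod_{a<b}N_{ab}!\,\prod_a(N_{aa}-1)!!}{(dn-1)!!}=\exp\Big(-\frac{dn}2H(\hat h,\hat h')+O(\log n)\Big).$$
The product of the three factors is $\exp(-n\Lambda_W(h)+O(\log n))$. There are only polynomially many empirical laws, so a union bound over them and over $\mathcal W$ proves the claim. $\square$

For a node set $A$, let $F(A)$ be the set of nodes outside $A$ that have no neighbor in $A$.

**Lemma 2 (expansion).** *Whp, every set $A$ of density $\alpha>0$ satisfies the following.*

1. *$F(A)$ has density at most $\max\{e^{2-d\alpha},\ \alpha\ln(e/\alpha)\}+o(1)$.*
2. *The fraction of edges with both ends in $A$ is at least $\alpha^2\big(1-2\sqrt{\ln(e/\alpha)/(d\alpha)}\big)-o(1)$.*

*Proof.* Lemma 1 with a single constant $W$ gives $\frac d2I(h;h')\le H(h)+o(1)$ for all labelings with at most three values.

For the first part, let $F(A)$ have density $f$, and let $h$ indicate $A$, $F(A)$ or neither. No edge joins $A$ to $F(A)$, while independent endpoints would do so with probability $2\alpha f$. Hence $I(h;h')\ge2\alpha f$ by (1), and
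$$d\alpha f\le\alpha\ln(e/\alpha)+f\ln(e/f)+o(1).$$
If $f>e^{2-d\alpha}$, then $\ln(e/f)<d\alpha-1$, so $f\le\alpha\ln(e/\alpha)+o(1)$.

For the second part, let $h=\mathbf 1_A$ and let $e_A$ be the fraction in question. By (1), $I(h;h')\ge(\alpha^2-e_A)_+^2/(2\alpha^2)$. Combine this with $H(h)\le\alpha\ln(e/\alpha)$. $\square$

By the second part, for large $d$ whp every independent set has density at most $5\ell/d$.

**Lemma 3 (listening).** *Let a message $m$ be a function of $(\hat h,\hat h')$. Let $h^+(v)$ consist of $h(v)$ and the values of $m$ at the $d$ ports of $v$, and put $a=(\hat h,m)$. Then*
$$\Lambda_W(h^+)\ \ge\ \frac d2I(a;a')-H(h^+\mid W)\ \ge\ \Lambda_W(h).$$

*Proof.* The first inequality holds because $\hat h^+$ determines $a$. For the second, subadditivity over the ports gives $H(h^+\mid h)\le dH(m\mid\hat h)$. Since $H(a,a')=H(\hat h,\hat h')$, we also have
$$I(a;a')=I(\hat h;\hat h')+2H(m\mid\hat h).$$
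The increase in $\frac d2I$ thus covers the increase in entropy. $\square$

## B Proof of the price of beating local selection

Constants in $O(\cdot)$ depend only on $\beta$, and $d$ is large. Fix the oracle's choice as a function of $G$ and the codebook, choosing successfully whenever that is possible. Let $W$ be the chosen codeword and $S$ the spared set. We show that, outside an event of probability $o(1)$, success implies
$$\varepsilon\ge\Big(\frac{\beta^2}2-O(\ell^{-1/2})\Big)\frac{\ell^2}d-o(1). \tag{2}$$
This proves Theorem 2. So assume that $S$ is independent, with density between $(1+\beta)\ell/d$ and $5\ell/d$.

**Growing the views.** Draw independent uniform values $\theta(v)\in\{1,\dots,d\}$, independently of everything above. Whp each of the $d$ classes has density $1/d+o(1)$, and the proportion of each class that lies in $S$ is $|S|/n+o(1)$.

For $0\le t\le(k+1)d$, let $g_t(v)$ consist of $\theta(v)$ and the view of $W$ from $v$ at depth $\lfloor(t-\theta(v))/d\rfloor$. The view at depth $-1$ is blank. Thus $g_0$ carries only $\theta$, the last labeling carries the full depth-$k$ view, and each step deepens the views of one class.

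Put $W_t=g_{\min(t,d)}$. It depends only on $\theta$ and the codeword. Over all codewords and all $t$, these labelings form a family of size at most $(d+1)e^{\varepsilon n}$ that is independent of $G$. Lemma 1 applies to this family. Moreover,
$$\Lambda_{W_t}(g_t)\ge0. \tag{3}$$
For $t\le d$ this holds because $g_t=W_t$. For $t>d$, the labeling $g_t$ arises from $g_d$ by repeated use of Lemma 3. Each message is the neighbor's port and current view, except that in the last step it is blank for some values of the listener's $\theta$.

**Stopping.** Let $P_t(v)$ be the proportion of nodes that lie in $S$ among those with the same value of $g_t$ as $v$. Define
$$D_t=\{v\in S:\ P_t(v)\ge1/\ell\}.$$
The set $D_0$ is empty, since $P_0\le5\ell/d+o(1)<1/\ell$. The last set is $S$, since the depth-$k$ view determines the decision. Because $g_t$ records the class, each step changes $P_t$ on only one class.

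Take the first $t$ at which $D_t$ has density at least $\ell/d$. Write $D=D_t$, $J=S\setminus D$ and $\Lambda=\Lambda_{W_t}$. The density of $D$ is at most $(\ell+2)/d$, so the density $x$ of $J$ satisfies
$$(\beta\ell-2)/d\le x\le5\ell/d .$$

Put $h=(g_t,\mathbf 1_D)$. Then
$$H(\mathbf 1_D\mid g_t)\le\mathbb E\big[P_t\ln(e/P_t)\,;\ P_t\ge1/\ell\big]\le\frac{|D|}n\ln(e\ell).$$
Refining a labeling cannot lower the mutual information across an edge. Hence (3) gives
$$\Lambda(h)\ge-O(\ell\ln\ell/d). \tag{4}$$
Let $P=\Pr(v\in J\mid h)$. It equals $P_t$ where $P_t<1/\ell$ and is zero elsewhere. In particular $P\le1/\ell$, $\mathbb EP=x$, and $P=0$ on $D$.

**The rest is nearly determined.** Apply Lemma 3 to $h$ with the message $m=\mathbf 1_D(v')$, obtaining $h^+$ and $a$. The labeling $h^+$ determines membership in $F(D)$, and $J\subseteq F(D)$. By Lemma 2, $F(D)$ has density $f\le2\ell^2/d$. Therefore
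$$H(\mathbf 1_J\mid h^+)\le x\ln(ef/x)=O(\ell\ln\ell/d). \tag{5}$$

**Its independence is costly.** Let $Q=\Pr(v\in J\mid a)$, and let $\mu_{a,a'}$ be the law of $(\mathbf 1_J,\mathbf 1_J')$ given $(a,a')$. The chain rule for relative entropy gives
$$I\big((a,\mathbf 1_J);(a',\mathbf 1_J')\big)=I(a;a')+\mathbb E\,\mathrm{KL}\big(\mu_{a,a'}\,\big\|\,\mathrm{Ber}(Q)\otimes\mathrm{Ber}(Q')\big).$$
Since $J$ is independent, $\mu_{a,a'}$ gives no mass to $(1,1)$. By (1), the divergence is at least $QQ'$.

We claim that $QQ'\ge PP'$. If either endpoint lies in $D$, then $PP'=0$. Otherwise $m=m'=0$. Every node of $J$ receives $m=0$ on every port, so
$$Q=\frac{P}{\Pr(m=0\mid\hat h)}\ge P,$$
and likewise $Q'\ge P'$.

Now apply Lemma 1 to $h^*=(h^+,\mathbf 1_J)$. The variable $\hat h^*$ determines $(a,\mathbf 1_J)$. Using Lemma 3, (4) and (5), we get
$$\begin{aligned}\varepsilon+o(1)\ \ge\ \Lambda(h^*)&\ge\frac d2I(a;a')-H(h^+\mid W_t)-H(\mathbf 1_J\mid h^+)+\frac d2\,\mathbb E[PP']\\&\ge\frac d2\,\mathbb E[PP']-O(\ell\ln\ell/d).\end{aligned} \tag{6}$$

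**Estimating the product.** Form a set $A$ by including each node $v$ independently with probability $\ell P(v)\le1$. By Chebyshev's inequality, some outcome has density $\ell x+o(1)$ and spans a fraction $\ell^2\,\mathbb E[PP']+o(1)$ of the edges. Here $d\ell x=\Theta(\ell^2)$ and $\ln(e/(\ell x))\le\ell$. The second part of Lemma 2 therefore gives
$$\mathbb E[PP']\ge\big(1-O(\ell^{-1/2})\big)x^2-o(1).$$
Substituting this and $x\ge(\beta\ell-2)/d$ into (6) proves (2). $\square$

## C Proof of the constructive guarantee

We use two published results.

- **Frieze and Łuczak (1992).** Whp, the largest independent set of a random $K$-regular graph has density $(2+o_K(1))\ln K/K$.
- **Salez (2016).** Suppose the empirical degree law of a random pairing converges, together with its mean, to a law $\mu$ of finite mean. Then the density of its largest independent set converges to a constant $\Psi(\mu)$, and $\Psi$ is concave in $\mu$.

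We show that whp over $G$, one run of the sampler of Section 4 spares a density $(1+\beta-o_d(1))\ell/d$ with probability at least
$$\exp\big(-(\beta^2/2+o_d(1))\,n\ell^2/d\big). \tag{7}$$
Applying this with a slightly larger $\beta$ proves Theorem 3. We first describe a target run, then bound the probability that the sampler follows it.

**The opening stages.** Order the participants by stage, breaking ties by node number. This order is independent of $G$. Visit them one at a time, accept a node if it is free, and expose the pairs at each accepted node. Let $S_0$ be the accepted set.

After $sn$ acceptances, $(1-2s+o(1))dn$ half-edges remain unexposed. The next acceptance hits a given unvisited free node with probability $(1+o(1))\,d/((1-2s)n)$. By the differential equation method (Wormald 1995), whp a proportion $(1-2s)^{d/2}+o(1)$ of the unvisited nodes is free, and the accepted density after $un$ visits follows
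$$s'(u)=(1-2s)^{d/2},\qquad\text{that is,}\qquad(1-2s)^{1-d/2}=1+(d-2)u.$$
At $u=\lambda=d^{-\beta}$, the sets $S_0$ and $F(S_0)$ thus have limiting densities $s_0$ and $\rho$, where
$$ds_0=(1-\beta)\ell+o_d(1),\qquad\rho=(1-\lambda)(1-2s_0)^{d/2}=(1+o_d(1))\,d^{\beta-1}.$$

Let $Z$ be the set of rejected participants that were free at the start of their stage. Each has a neighbor in the same stage. Whp at most $dn/M$ edges join participants of the same stage, so $|Z|\le\gamma n$. If the vetoed nodes are exactly $Z$, the opening stages produce $S_0$. This has probability at least
$$\gamma^{\gamma n}(1-\gamma)^n=e^{-O(n\ell/d^2)}.$$

**The remaining graph.** No half-edge of $F(S_0)$ has been exposed, and the unexposed half-edges are paired uniformly. Given its degrees, the graph induced on $F(S_0)$ is therefore a uniform pairing. Its degree law converges to $\mathrm{Bin}(d,\rho/(1-2s_0))$, which is concentrated around $d^\beta$.

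By concavity, $\Psi$ at this law is at least the corresponding average of its values at regular degrees. So whp $F(S_0)$ contains an independent set whose density in $G$ is at least
$$\rho\,(2-o_d(1))\frac{\beta\ell}{d^\beta}=(2\beta-o_d(1))\frac\ell d.$$
Choose disjoint parts $J_1,\dots,J_L$ of this set, each of size $\lfloor yn\rfloor$. Here $y$ depends only on $d$ and $\beta$, and $Ly=(2\beta-o_d(1))\ell/d$. In particular $y=\Theta(1/d)$.

**The closing stages.** Define
$$\alpha_i=s_0+(i-1)y,\qquad f_i=\frac{3\ell^2}d\,e^{(\ell-d\alpha_i)_+},\qquad p_i=\frac y{y+f_i}.$$
The set $S_0\cup J_1\cup\dots\cup J_{i-1}$ has density $\alpha_i+o(1)$. By Lemma 2, it leaves at most $f_in$ nodes free. The free volunteers of closing stage $i$ are then exactly $J_i$ with probability at least
$$p_i^{\,yn}(1-p_i)^{f_in}\ \ge\ \exp\big(-yn\,[\ln(1+f_i/y)+1]\big).$$
The bracket is at most $(\ell-d\alpha_i)_+ +O(\ln\ell)$. Summing over $i$, the exponent per node is at most
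$$\int_{s_0}^\infty(\ell-dz)_+\,\mathrm dz+y\ell+O(Ly\ln\ell)=\frac{(\ell-ds_0)^2}{2d}+O\Big(\frac{\ell\ln\ell}d\Big).$$
This equals $(\beta^2/2+o_d(1))\ell^2/d$.

**Conclusion.** The target run exists whp over $G$ and the choice of participants and stages. So whp over $G$, it exists with conditional probability at least $1/2$. The veto bits and the closing bits are independent of that choice. If they follow the target run, the sampler spares the independent set $S_0\cup J_1\cup\dots\cup J_L$, of density $(1+\beta-o_d(1))\ell/d$. This proves (7). $\square$

## D Proof of the square-root bound

Fix a graph on which Lemma 1 holds, a codeword $W$ and a rule. We construct an unhinted selector on the tree with nearly the same cost.

**The protocol.** In each of $k$ rounds, every node sends through each port the port number and its current view of $W$. It then makes its decision. In $r$ further rounds, the nodes build views of the decisions in the same way. Let the *history* $h(v)$ consist of $W(v)$ and all messages that $v$ sends and receives. It determines the value of $\phi$ at $v$.

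Let $\tau$ be the transcript at a half-edge. Each of $\hat h$ and $\hat h'$ determines $\tau$, so $I(\hat h;\hat h')\ge H(\tau)$. Lemma 1 gives
$$\delta:=\frac d2H(\tau)-H(h\mid W)\le\varepsilon+o(1). \tag{8}$$

**Two laws for one node.** Orient each edge by a fair coin, and split each round into two *turns*. The tail speaks in the first turn and the head in the second. The messages themselves are unchanged. There are $T=2(k+r)$ turns.

Let $\pi$ be the law of the sequence of $T$ messages on a uniformly random oriented edge of $G$. Its entropy is $H(\tau)$. Let $\kappa_j(\cdot\mid\sigma)$ be the conditional law under $\pi$ of the $j$th message, given the prefix $\sigma$. On prefixes of probability zero, define it arbitrarily among well-formed messages.

Write $h_j$ for a node's label, the orientations of its edges, and its messages in the first $j$ turns. We compare two laws of $h_T$.

- Under $p$, the node is uniform in $G$ and the orientations are independent fair coins.
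- Under $q$, the label has the empirical law of $W$, the orientations are independent fair coins, and the node follows the protocol. In turn $j$, each port on which it listens receives an independent message from $\kappa_j$, given that port's prefix.

Under $p$, the sequence at a uniformly random port has law $\pi$ for either orientation. A tail hears the even messages and a head hears the odd ones. By the chain rule, the expected sum of $-\ln\kappa_j$ over all received messages is $\frac d2H(\tau)$. The labels and orientations have the same law under $p$ and $q$, so
$$\mathrm{KL}(p\,\|\,q)=\frac d2H(\tau)-H(h\mid W)=\delta.$$

The ratios $R_j=p(h_j)/q(h_j)$ form a martingale under $q$, with $R_0=1$. Apply Doob's $L^2$ inequality to the submartingale $(1-R_j)_+$, and then (1):
$$\mathbb E_q\big[1-\min_{j\le T}R_j\big]\le2\sqrt{\mathbb E_q(1-R_T)_+^2}\le\sqrt{8\delta}. \tag{9}$$

**The selector on the tree.** Orient the edges by independent fair coins. Every node draws a label from the empirical law of $W$ and a uniform threshold $\omega\in(0,1)$. It is *faithful after turn $j$* if its own history satisfies $R_0,\dots,R_j\ge\omega$. A node that is faithful after turn $j-1$ follows the protocol in turn $j$.

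To specify what the other nodes send, define
$$w_j(h_j)=q(h_j)\min_{i\le j}R_i\ \le\ p(h_j).$$
Let $N_j(h_{j-1};\sigma,m)$ count the ports that have prefix $\sigma$ and on which the protocol tells the node to send $m$ in turn $j$. Put
$$A_j(\sigma,m)=\frac2d\sum_{h_{j-1}}w_{j-1}(h_{j-1})\,N_j(h_{j-1};\sigma,m).$$
With $p$ in place of $w_{j-1}$, the right side would be $\pi(\sigma m)$. Hence $A_j(\sigma,m)\le\pi(\sigma m)$. When an unfaithful node must speak on a port with prefix $\sigma$, it uses fresh private randomness to send $m$ with probability proportional to
$$\pi(\sigma m)-A_j(\sigma,m).$$
If all these numbers vanish, it sends a default message.

**Lemma 4 (exact edge laws).** *For every $j\le T$:*

1. *Given its orientation, the first $j$ messages on any edge have the law prescribed by $\pi$.*
2. *Given a node's threshold $\omega$, each history $h_j$ with $R_0,\dots,R_{j-1}\ge\omega$ has probability $q(h_j)$. In particular, the node is faithful after turn $j$ with history $h_j$ with probability $w_j(h_j)$.*

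*Proof.* Both statements hold for $j=0$. Assume them for $j-1$.

Fix an edge and its orientation. By symmetry among the speaker's edges and the second statement, $A_j(\sigma,m)$ is the probability that the prefix is $\sigma$ and a faithful speaker sends $m$. By the first statement, the prefix is $\sigma$ and the speaker is unfaithful with probability $\pi(\sigma)-\sum_mA_j(\sigma,m)$. The unfaithful speakers therefore contribute exactly $\pi(\sigma m)-A_j(\sigma,m)$. This proves the first statement for $j$.

For the second, remove the node from the tree. The random data of its $d$ branches are independent and identically distributed, and independent of the node's own data. A branch's replies are determined by its data and by the messages that the node has sent into it. Conditioning on the node's data and on its $d$ oriented prefixes thus imposes a separate condition on each branch. That condition depends only on the orientation and prefix of the corresponding port.

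It follows that the messages arriving in turn $j$ are conditionally independent, and that the law of each depends only on its own oriented prefix. By the first statement for $j$, this law is $\kappa_j$. A node that was faithful after turn $j-1$ therefore extends its history exactly as under $q$. Integrating over $\omega$ gives $w_j$. $\square$

**Cost and horizon.** A node that is faithful after turn $2k$ outputs the rule's decision. Every other node outputs a default. The orientations can be generated in one hop, by comparing independent random numbers drawn at the two ends of each edge. Each turn uses one more hop. This is an unhinted selector of horizon $2k+1$, and the last $2r$ turns serve only the analysis.

By Lemma 4 and (9), each node ends unfaithful with probability at most $\sqrt{8\delta}$. If all $b_r$ nodes within distance $r$ of the root end faithful, then the value of $\phi$ in the root's history is its true value. Since $w_T\le p$ and $0\le\phi\le1$,
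$$\mathrm{val}_{2k+1}\ \le\ \sum_{h_T}w_T(h_T)\phi(h_T)+b_r\sqrt{8\delta}\ \le\ \mathrm{cost}+b_r\sqrt{8\delta}.$$
Together with (8), this proves Theorem 1. $\square$

## E Real-valued noise

Fix an unhinted selector of horizon $k$. We may take its labels to be uniform in $[0,1]$. Let $\zeta,\xi>0$. By martingale convergence, some rule that reads finitely many bits of each label disagrees with the selector with probability at most $\xi$ on every port-numbered tree ball.

Whp all but $o(n)$ nodes of $G$ have a tree as their radius-$k$ ball. Among any $\zeta n$ of these nodes, at least $\zeta n/b_{2k}$ have pairwise disjoint balls, and disagreements at those nodes are independent. So one run has at least $\zeta n$ such disagreements with probability at most $2^n\xi^{\zeta n/b_{2k}}$. For small enough $\xi$, this is below $e^{-(\varepsilon+1)n}$.

Whp, every one of the $\lfloor e^{\varepsilon n}\rfloor$ runs is therefore within $(\zeta+o(1))n$ decisions of its finite-precision version. The truncated labels form a codebook of rate $\varepsilon$.

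For Theorem 1, the two costs differ by at most $b_r\zeta+o(1)$, and $\zeta$ is arbitrary. For Theorem 2, one more hop lets the finite-precision rule select both ends of every uncovered edge. It then spares at most $((d+1)\zeta+o(1))n$ fewer nodes than the original run. Apply Theorem 2 with $\eta/2$ and a slightly smaller $\beta$, and take $\zeta$ small. This proves Corollary 4. $\square$
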